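# A Short Proof of the Restricted Eigenvalue Bound for Correlated Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Raskutti, Wainwright and Yu (2010) proved that a matrix $X$ with independent $\mathcal N(0,\Sigma)$ rows satisfies, with exponentially high probability, a uniform lower bound on $\|Xv\|_2$ in terms of $\|\Sigma^{1/2}v\|_2$ and $\|v\|_1$. This bound yields the restricted eigenvalue and nullspace conditions for correlated designs. We give an elementary proof that covers every sample size, dimension and covariance matrix, and slightly improves the stated constants. A $\chi^2$ tail bound and one union bound control $X$ on a finite set of averages of signed coordinate vectors. Maurey's sampling argument and Jensen's inequality then give the result on all of $\mathbb R^p$. The proof needs no Gaussian comparison inequality, concentration of Lipschitz functions, peeling or chaining. Unlike earlier proofs by sampling, it also needs no bound on the singular values of submatrices.

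**Keywords:** Lasso, restricted eigenvalue, Gaussian design, Maurey's empirical method, union bound

## 1. Introduction

In sparse regression with more covariates than observations, the design matrix $X\in\mathbb R^{n\times p}$ has a large nullspace. Guarantees for basis pursuit and the Lasso therefore ask only that $\|Xv\|_2$ be bounded below on vectors that are close to sparse. Raskutti et al. (2010) showed that a Gaussian design inherits such a bound from its population covariance $\Sigma$, even when $\Sigma$ is singular or has very large eigenvalues.

For one fixed vector $v$, their bound is a statement about a $\chi^2$ variable. The difficulty is to make it hold for all $v$ at once. The original proof does so with Gordon's comparison inequality, concentration of measure and peeling. A later approach, given its shortest form by Oliveira (2013), replaces $v$ by a random sparse vector with mean $v$. It then calls on a separate theorem that controls $X$ uniformly over sparse vectors.

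The contribution of this paper is to show that the separate theorem can be dropped. The random sparse vector always lies in one fixed finite set, and this set is small enough for a direct union bound. What remains is a proof of about a page, whose only Gaussian input is the moment generating function of the $\chi^2$ distribution.

Section 2 fixes notation. Section 3 states the theorem, derives its consequences and compares the argument with earlier ones. Section 4 contains the whole proof.

## 2. Background

We first describe the model, and then the conditions that the theorem is used to verify.

### 2.1 Sparse Linear Models with Gaussian Design

Consider observations $y=X\beta^*+w$, where $\beta^*\in\mathbb R^p$ has at most $k$ non-zero entries and $w$ is noise. The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ an arbitrary positive semidefinite matrix. We write $e_1,\dots,e_p$ for the coordinate vectors, use natural logarithms, and set
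$$
\rho(\Sigma):=\max_j\sqrt{\Sigma_{jj}}=\max_j\|\Sigma^{1/2}e_j\|_2 .
$$
The triangle inequality gives
$$
\|\Sigma^{1/2}v\|_2\le\rho(\Sigma)\|v\|_1\qquad\text{for all }v\in\mathbb R^p. \tag{1}
$$

### 2.2 Restricted Eigenvalue and Nullspace Conditions

For $S\subseteq\{1,\dots,p\}$ and $\alpha\ge1$, let $\mathcal C(S;\alpha)$ be the cone of vectors with $\|v_{S^c}\|_1\le\alpha\|v_S\|_1$. A positive semidefinite matrix $A$ satisfies the *restricted eigenvalue (RE) condition* of order $k$ with parameters $(\alpha,\gamma)$, where $\gamma>0$, if $v^TAv\ge\gamma^2\|v\|_2^2$ whenever $v\in\mathcal C(S;\alpha)$ and $|S|=k$.

Conditions of this type on $X^TX/n$ give $\ell_2$-error bounds for the Lasso and the Dantzig selector (Bickel et al., 2009). They also exclude non-zero null vectors of $X$ from the cones $\mathcal C(S;1)$. This is the *restricted nullspace condition*, which characterizes exact recovery by basis pursuit (Cohen et al., 2009).

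## 3. Main Result and Its Consequences

### 3.1 Statement of Main Result

**Theorem 1** *Let $n,p\ge1$, and let $X\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,\Sigma)$ rows. With probability at least $1-2e^{-n/4}$,*
$$
\frac{\|Xv\|_2}{\sqrt n}\ \ge\ \frac13\|\Sigma^{1/2}v\|_2-8\rho(\Sigma)\sqrt{\frac{\log p}{n}}\,\|v\|_1\qquad\text{for all }v\in\mathbb R^p. \tag{2}
$$

Theorem 1 of Raskutti et al. (2010) asserts this inequality with $1/4$ and $9$ in place of $1/3$ and $8$, with probability at least $1-c'e^{-cn}$ for some universal $c,c'>0$. It therefore follows in full, with $c=1/4$ and $c'=2$. The RE condition is deduced as in their Corollary 1.

**Corollary 1 (Restricted eigenvalue property)** *Let $\Sigma$ satisfy the RE condition of order $k$ with parameters $(\alpha,\gamma)$, and let*
$$
n\ \ge\ 48^2\,\frac{\rho^2(\Sigma)(1+\alpha)^2}{\gamma^2}\,k\log p .
$$
*With probability at least $1-2e^{-n/4}$, the matrix $X^TX/n$ satisfies the RE condition of order $k$ with parameters $(\alpha,\gamma/6)$.*

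**Proof** If $v\in\mathcal C(S;\alpha)$ and $|S|=k$, then $\|v\|_1\le(1+\alpha)\|v_S\|_1\le(1+\alpha)\sqrt k\,\|v\|_2$. The right side of (2) is then at least $(\gamma/3-8\gamma/48)\|v\|_2=\gamma\|v\|_2/6$. ∎

### 3.2 Comparison to Related Work

The earlier arguments for bounds of the form (2) that we know of fall into three groups.

*Gaussian comparison.* The original proof rests on the inequality of Gordon (1985). Its peeling step can be avoided. One can apply the escape theorem of Gordon (1988) at a single $\ell_1$-radius, or use the Gaussian min-max theorem as in Zhou et al. (2021, Theorem 1). These derivations are short and can give sharper constants than ours, but the uniformity in $v$ comes from the comparison theorem that they cite.

*Empirical processes.* Related bounds follow from symmetrization, contraction and Gaussian concentration (Plan and Vershynin, 2014), from truncation and Rademacher averages (van de Geer and Muro, 2014), or from the majorizing measure theorem (Liaw et al., 2017). These methods reach more general sets or distributions, and they too rely on general theorems about suprema.

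*Reduction to sparse vectors.* This is the closest line of work. Rudelson and Zhou (2013) reduced the RE condition to estimates on low-dimensional subspaces. Oliveira (2013, Lemma 5.1) found a short and stronger transfer principle, of which Lecué and Mendelson (2017, Lemma 2.7) give a variant. These results use Maurey's empirical method (Pisier, 1981), and the sampling computation in our Lemma 2 is essentially that of the last two papers.

The difference lies in the hypothesis. Those transfer principles assume a lower bound on *all* sparse vectors of a given order, so a second uniform estimate has to be proved. Oliveira obtains it by a PAC-Bayesian argument, and Lecué and Mendelson by VC theory. For Gaussian rows, one could instead bound the smallest singular value on each support, by Gordon's inequality or a net argument, and take a union bound over supports. Lemma 2 assumes bounds only at the finitely many vectors that the sampling can produce. The union bound then runs over single vectors instead of subspaces, and the singular value estimate disappears.

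The other ingredients are also classical. Counting Maurey's averages is the standard way to bound covering numbers of convex hulls. A quadratic form on the simplex is known to be controlled by its values on a regular grid (Bomze and de Klerk, 2002), and Nesterov (2003) and de Klerk et al. (2015) prove this by multinomial averaging. Baraniuk et al. (2008) derive the restricted isometry property from a fixed-vector tail bound and a union bound over nets. What we claim is the combination of these ideas into a direct proof of Theorem 1, which we have not seen elsewhere.

### 3.3 Two Illustrative Examples

**Example 1 (Spiked identity model)** Following Raskutti et al. (2010), take $\Sigma=(1-a)I+a\mathbf 1\mathbf 1^T$ with $0<a<1$. Corollary 1 applies with $\rho(\Sigma)=1$ and $\gamma^2=1-a$, although the largest eigenvalue of $\Sigma$ exceeds $ap$. Bounding an approximation error through the operator norm of $X/\sqrt n$ would cost a factor of order at least $\sqrt{ap}$ here. The proof below uses a random, unbiased approximation, whose error is controlled by the column norms of $X$ alone.

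**Example 2 (Dependent rows)** The proof uses independence of the rows only in the tail bound for one vector. Suppose instead that $X$ has centered, jointly Gaussian entries, that each row has covariance $\Sigma$, and that for some $\tau\ge1$,
$$
\operatorname{Cov}(Xz)\preceq\tau\|\Sigma^{1/2}z\|_2^2\,I_n\qquad\text{for all }z\in\mathbb R^p .
$$
For instance, if rows $i$ and $l$ have cross-covariance $a^{|i-l|}\Sigma$ with $0<a<1$, one may take $\tau=(1+a)/(1-a)$. Then (2) holds with $\tau\log p$ in place of $\log p$, with probability at least $1-2e^{-n/(4\tau)}$. Appendix A gives the details. RE conditions for stationary Gaussian processes were established earlier by Basu and Michailidis (2015).

## 4. Proof of Theorem 1

### 4.1 Proof Outline

Call a vector $z\in\mathbb R^p$ *good* for $X$ if
$$
\frac13\|\Sigma^{1/2}z\|_2\ \le\ \frac{\|Xz\|_2}{\sqrt n}\ \le\ 2\|\Sigma^{1/2}z\|_2 . \tag{3}
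$$
For an integer $m\ge1$, define the grid
$$
G_m:=\Big\{\frac{u_1+\dots+u_m}{m}\ :\ u_1,\dots,u_m\in\{\pm e_1,\dots,\pm e_p\}\Big\}.
$$
It has at most $(2p)^m$ points, and it contains each $\pm e_j$ because repetitions are allowed. There are three steps:

1. A fixed vector is good with high probability.
2. If every point of $G_m$ is good, then a lower bound holds on all of $\mathbb R^p$.
3. For $m$ of order $n/\log p$, a union bound over $G_m$ gives (2).

### 4.2 A Tail Bound for One Vector

**Lemma 1** *A fixed vector $z\in\mathbb R^p$ fails to be good with probability at most $2e^{-n/2}$.*

**Proof** The variable $\|Xz\|_2^2$ is distributed as $\|\Sigma^{1/2}z\|_2^2\,Y$, where $Y\sim\chi^2_n$ satisfies $\mathbb E e^{tY}=(1-2t)^{-n/2}$ for $t<1/2$. Markov's inequality with $t=-4$ and $t=1/4$, together with $2<e<3$, gives
$$
\mathbb P[Y\le n/9]\le e^{4n/9}\,3^{-n}\le e^{-n/2},\qquad
\mathbb P[Y\ge4n]\le e^{-n}\,2^{n/2}\le e^{-n/2}.
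$$
∎

### 4.3 Extension to All Vectors Via Averaging

In this step $X$ is a fixed matrix.

**Lemma 2** *If every point of $G_m$ is good for $X$, then*
$$
\frac{\|Xv\|_2}{\sqrt n}\ \ge\ \frac13\|\Sigma^{1/2}v\|_2-\frac{2\rho(\Sigma)}{\sqrt m}\|v\|_1\qquad\text{for all }v\in\mathbb R^p .
$$

**Proof** By homogeneity, assume $\|v\|_1=1$. Let $U_1,\dots,U_m$ be independent random vectors, each equal to $\operatorname{sign}(v_j)e_j$ with probability $|v_j|$. Their average $Z$ takes values in $G_m$ and has mean $v$. The vectors $X(U_i-v)$ are independent and centered, and each $e_j$ is good, so
$$
\mathbb E\|X(Z-v)\|_2^2=\frac{\mathbb E\|XU_1\|_2^2-\|Xv\|_2^2}{m}\le\frac{\max_j\|Xe_j\|_2^2}{m}\le\frac{4n\rho^2(\Sigma)}{m}. \tag{4}
$$
Now apply, in order, Jensen's inequality, the lower bound in (3) at $Z$, the triangle inequality, and Cauchy–Schwarz with (4):
$$
\frac13\|\Sigma^{1/2}v\|_2
\le\frac13\,\mathbb E\|\Sigma^{1/2}Z\|_2
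\le\frac{\mathbb E\|XZ\|_2}{\sqrt n}
\le\frac{\|Xv\|_2+\mathbb E\|X(Z-v)\|_2}{\sqrt n}
\le\frac{\|Xv\|_2}{\sqrt n}+\frac{2\rho(\Sigma)}{\sqrt m}.
$$
∎

### 4.4 The Union Bound

If $p=1$, the theorem follows from Lemma 1 with $z=e_1$, by homogeneity. If $n<16\log p$, the right side of (2) is non-positive by (1), and there is nothing to prove.

In the remaining case, $p\ge2$ and $n\ge16\log p$. Set $m=\lceil n/(16\log p)\rceil$. Then $m\le n/(8\log p)$, so
$$
|G_m|\le(2p)^m\le p^{2m}\le e^{n/4}.
$$
By Lemma 1 and the union bound, every point of $G_m$ is good with probability at least $1-2e^{n/4}e^{-n/2}=1-2e^{-n/4}$. On this event Lemma 2 gives (2), because $2/\sqrt m\le8\sqrt{(\log p)/n}$. This proves Theorem 1. ∎

## 5. Conclusion

The lower bound of Raskutti, Wainwright and Yu follows from the behavior of the design on one explicit finite set, which does not depend on $\Sigma$. Lemma 2 holds for every matrix, so the distribution of the design enters only through the tail bound for a single vector. We chose the constants to keep the arithmetic short. It would be interesting to know how closely an argument of this kind can approach the sharp constants available from Gaussian comparison.

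## Appendix A. Details for Example 2

This appendix is not needed for Theorem 1. Put $N=n/\tau$ and fix $z$. If $\Sigma^{1/2}z=0$, then $Xz=0$ almost surely, so $z$ is good. Otherwise let $Y=\|Xz\|_2^2/(\tau\|\Sigma^{1/2}z\|_2^2)$. Diagonalizing $\operatorname{Cov}(Xz)$ shows that $Y$ is distributed as $\sum_i\theta_ig_i^2$, where the $g_i$ are independent standard normal variables, $\theta_i\in[0,1]$ and $\sum_i\theta_i=N$. By concavity of the logarithm, $1-2t\theta_i\ge(1-2t)^{\theta_i}$ for $t<1/2$. Hence
$$
\mathbb E e^{tY}=\prod_{i=1}^n(1-2t\theta_i)^{-1/2}\le(1-2t)^{-N/2}.
$$
Condition (3) says that $N/9\le Y\le4N$. The calculation in Lemma 1 shows that it fails with probability at most $2e^{-N/2}$. Lemma 2 is unchanged, and the argument of Section 4.4, with $N$ in place of $n$, gives the claim.

## References

Numbered statements are cited from the arXiv version where one is listed.

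R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28(3):253–263, 2008.

S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 43(4):1535–1567, 2015.

P. Bickel, Y. Ritov, and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4):1705–1732, 2009.

I. M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24(2):163–185, 2002.

A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best $k$-term approximation. *Journal of the American Mathematical Society*, 22(1):211–231, 2009.

E. de Klerk, M. Laurent, and Z. Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. *Mathematical Programming*, 151:433–457, 2015. arXiv:1311.0173.

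Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50(4):265–289, 1985.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, pages 84–106. Springer, 1988.

G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, 19(3):881–904, 2017. arXiv:1401.2188.

C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169. Springer, 2017. arXiv:1603.00897.

Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71, Université catholique de Louvain, 2003.

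R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, 1981.

Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete & Computational Geometry*, 51(2):438–461, 2014. arXiv:1111.4452.

G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11:2241–2259, 2010.

M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 59(6):3434–3447, 2013. arXiv:1106.1151.

S. van de Geer and A. Muro. On higher order isotropy conditions and lower bounds for sparse quadratic forms. *Electronic Journal of Statistics*, 8(2):3031–3061, 2014. arXiv:1405.5995.

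L. Zhou, F. Koehler, D. J. Sutherland, and N. Srebro. Optimistic rates: A unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470, 2021.
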